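# Probability Weighting as a Partial Substitute for Commitment in a Simultaneous Multi-Target Attacker-Defender Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a simultaneous game in which an attacker and a defender divide their budgets among $n$ assets. We ask how far the defender's true equilibrium loss can exceed the loss she could secure by committing first. The assets share a smooth success function with values below $1/e$ and nondegenerate derivatives. For fixed budgets and a non-behavioral attacker, the worst-case ratio of the two losses has order $(\log n)^{1-\alpha}\exp((\log n)^\alpha)$, where $\alpha$ is the defender's Prelec parameter. The ratio is thus linear in $n$ for a defender who perceives probabilities correctly, and subpolynomial for every biased defender. If the attacker is biased, it is bounded in $n$. For the exponential success function and a non-behavioral attacker, the ratio is exactly $n$ when $\alpha=1$. When $\alpha<1$, we find its exact asymptotics and, for budgets of at least one, its value up to an absolute constant. In that setting, we also identify large systems in which every biased defender asymptotically attains the commitment loss and an unbiased defender does not.

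## I. Introduction

The operator of a large cyber-physical system must spread a limited budget over many assets, while an adversary does the same with his attack resources. Simultaneous games of this kind were analyzed for expected-utility players in [2], [3]. Abdallah, Cason, Bagchi, and Sundaram [1] let the players overweight small probabilities, as in prospect theory [4], [5]. In their four-asset simulations, this bias raises the defender's true loss.

A defender in a simultaneous game has a second handicap: she cannot commit to an allocation that steers the attacker away from her valuable assets. The value of commitment was introduced as a worst-case ratio in [6]. Stackelberg and Nash strategies in security games were compared in [7]. For lottery Blotto games, Liu et al. [8] bounded the leader's gain in terms of the two budgets. These works assume that probabilities are perceived correctly.

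Among behavioral models, [9] bounded the inefficiency of biased defenders on attack graphs, where the attacker has no budget to allocate, and showed that one defender's bias can help another. A sequential game with two assets was studied in [10]. The general idea that distorted preferences can act as a commitment is well known [11], and Rieger [12] showed that probability weighting can be evolutionarily stable in certain games. To our knowledge, no earlier work determines how much of the value of commitment probability weighting recovers, or how this depends on the number of targets.

In this paper, we answer this question for the game of [1]. We study the *commitment gap*, the worst-case ratio of the true equilibrium loss to the optimal commitment loss. For fixed budgets and a common success function satisfying Assumption 1 below, Theorems 1 and 2 give the following orders of growth.

| | Unbiased defender | Biased defender ($\alpha<1$) |
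|---|---|---|
| Unbiased attacker | $n$ | $(\log n)^{1-\alpha}e^{(\log n)^\alpha}$ |
| Biased attacker | $1$ | $1$ |

We then specialize to the exponential success function and an unbiased attacker. For a defense budget $B\ge1$, bias worsens the gap when $n<e^B$ and improves it once $n$ exceeds an $\alpha$-dependent multiple of $e^B$. Finally, if the gains are equal, the losses are comparable, and the budgets are comparable and $o(n)$, then every biased defender is asymptotically optimal.

## II. The Multi-Target Security Game Framework

### A. Players and Utilities

There are $n\ge3$ assets. Compromise of asset $i$ costs the defender $L_i>0$ and earns the attacker $G_i>0$. Given budgets $B,P>0$, the defender chooses $\mathbf x\in\mathbb R^n_{\ge0}$ with $\sum_i x_i\le B$, and the attacker chooses $\mathbf y\in\mathbb R^n_{\ge0}$ with $\sum_i y_i\le P$. Asset $i$ is compromised with probability $p_i=p(x_i,y_i)$. For a second profile $(\mathbf x',\mathbf y')$, we write $p_i'=p(x_i',y_i')$.

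Player $k\in\{\mathcal D,\mathcal A\}$ perceives a probability $u$ as
$$w_k(u)=\exp\big[-(-\log u)^{\alpha_k}\big],\qquad \alpha_k\in(0,1],$$
and is called *behavioral*, or biased, if $\alpha_k<1$. The defender minimizes $\sum_iL_iw_{\mathcal D}(p_i)$, and the attacker maximizes $\sum_iG_iw_{\mathcal A}(p_i)$.

**Assumption 1.** The function $p:[0,\infty)^2\to[0,1/e)$ is twice continuously differentiable, with $p(x,0)=0$. Everywhere on its domain, $\partial_yp>0$, $\partial_{yy}p<0$, and $\partial_{xy}p<0$. For $y>0$, $p$ is log-convex in $x$.

Compared with [1], we use the same function on every asset and require strict derivative signs, including at $y=0$. The assumption holds throughout the paper. It covers the main example of [1],
$$p(x,y)=e^{-x-a}(1-e^{-y}),\qquad a\ge1. \tag{1}$$

The defender's cost is convex in $\mathbf x$, because $-\log p$ is concave in $x$ and $e^{-t^\alpha}$ is convex and decreasing. The attacker's utility is strictly concave in $\mathbf y$, because $w_{\mathcal A}$ is increasing and concave on $[0,1/e]$. Hence a pure Nash equilibrium (PNE) exists [1], [13], and the attacker has a unique, continuous best response $\mathbf y(\mathbf x)$. We do not use uniqueness of the PNE.

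### B. The Commitment Gap

The defender's true loss and optimal commitment loss are
$$E(\mathbf x,\mathbf y)=\sum_iL_ip_i,\qquad E^*=\min_{\mathbf x}E(\mathbf x,\mathbf y(\mathbf x)).$$
The benchmark $E^*$ does not depend on $\alpha_{\mathcal D}$, and every PNE has true loss at least $E^*$.

**Definition 1.** For given $p,B,P$, the *commitment gap* $R_n(\alpha_{\mathcal D},\alpha_{\mathcal A})$ is the supremum of $E(\mathbf x,\mathbf y)/E^*$ over all losses, all gains, and all PNE $(\mathbf x,\mathbf y)$. We write $R_n(\alpha)=R_n(\alpha,1)$.

## III. Probability Weighting and Best Responses

For $\alpha\in(0,1]$, $t\ge1$, and $0<u\le1/e$, define
$$\phi(t)=t^\alpha+(1-\alpha)\log t,\qquad \psi(u)=e^{-\phi(\log(1/u))},\qquad r(u)=\frac{u}{\psi(u)}.$$
The Prelec function with parameter $\alpha$ satisfies $uw'(u)=\alpha\psi(u)$. Our growth rate is
$$\Lambda_\alpha(n)=\frac1{\psi(1/n)}=(\log n)^{1-\alpha}e^{(\log n)^\alpha}.$$
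Thus $\Lambda_1(n)=n$, while $\Lambda_\alpha(n)=n^{o(1)}$ for $\alpha<1$.

**Lemma 1.** *The following hold on $(0,1/e]$.*

(i) *$\psi$ is increasing, $r$ is nondecreasing, and $u\le\psi(u)\le1/e$. In particular, $\psi(cu)\ge c\psi(u)$ for $0<c\le1$.*

(ii) *For $k\ge1$, the ratio $\psi(u)/\psi(u/k)$ is nondecreasing in $u$. For $k=n$, it is at most $\Lambda_\alpha(n)$.*

(iii) *For at most $n$ numbers $u_i$ and any $0<\tau\le1$,*
$$\sum_ir(u_i)\le\frac{\tau+\sum_iu_i}{\psi(\tau/n)}.$$

(iv) *If $\alpha<1$, then $\psi(cu)/\psi(u)\to1$ as $u\to0$, for every $c>0$.*

(v) *If $u\le v\le e^{-2}$, then $r(u)/r(v)\le(u/v)^{(1-\alpha)/2}$.*

*Proof.* On $[1,\infty)$, the derivative $\phi'(t)=\alpha t^{\alpha-1}+(1-\alpha)/t$ is nonincreasing and lies in $(0,1]$. Together with $\psi(1/e)=1/e$, this gives (i) and the monotonicity in (ii). At $u=1/e$, the ratio in (ii) is $e^{-1}/\psi(1/(en))$, which is at most $\Lambda_\alpha(n)$ by (i).

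For (iii), we have $r(u_i)\le(\tau/n)/\psi(\tau/n)$ if $u_i\le\tau/n$, and $r(u_i)\le u_i/\psi(\tau/n)$ otherwise. Part (iv) holds because $\phi'(t)\to0$. Part (v) holds because $1-\phi'(t)\ge(1-\alpha)/2$ for $t\ge2$. ∎

Except in Section IV-B, we take $\alpha_{\mathcal A}=1$ and $\alpha=\alpha_{\mathcal D}$. For $y>0$, let $\rho=-\partial_xp/p$, and write $\rho_i=\rho(x_i,y_i)$.

**Lemma 2.** *We have $\mathbf y=\mathbf y(\mathbf x)$ if and only if $\sum_iy_i=P$ and, for some $\mu>0$,*
$$G_i\,\partial_yp(x_i,y_i)\le\mu,\quad\text{with equality if }y_i>0. \tag{2}$$
*Such a profile is a PNE if and only if $\sum_ix_i=B$, $x_i=0$ whenever $y_i=0$, and, for some $\lambda>0$ and all $i$ with $y_i>0$,*
$$L_i\rho_i\psi(p_i)\le\lambda,\quad\text{with equality if }x_i>0. \tag{3}$$

*Proof.* These are the KKT conditions of the two convex programs. The attacker's marginal utilities are positive. The defender's marginal benefit is $\alpha L_i\rho_i\psi(p_i)>0$ on an attacked asset and zero on any other asset. ∎

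Condition (3) explains our results. An unbiased defender has $\psi(u)=u$, so she neglects valuable assets that are only lightly attacked, and these losses add up. For a biased defender, $\psi(u)$ vanishes more slowly than any power of $u$. She keeps defending such assets until the attacker has almost abandoned them.

## IV. Growth of the Commitment Gap

Let $M=\max\{B,P\}$ and $g=\log\partial_yp$. Fix $K\ge1$ such that
$$\frac py,\quad \partial_yp,\quad \rho,\quad -\partial_xg,\quad -\partial_yg\ \in\ [1/K,K] \tag{4}$$
on $[0,M]^2$, where $y>0$ for $p/y$ and $\rho$. Such a $K$ exists by compactness, since $p=\int_0^y\partial_yp$ and $\partial_xp=\int_0^y\partial_{xy}p$. It depends only on $p$ and $M$.

### A. Non-Behavioral Attacker

We first show that a fixed fraction of any attack effort displaced by a commitment must land on assets that are defended in equilibrium.

**Lemma 3.** *Let $(\mathbf x,\mathbf y)$ be a PNE, let $\mathbf x'$ be feasible, and let $\mathbf y'=\mathbf y(\mathbf x')$. Put*
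$$s=\sum_i(y_i-y_i')_+,\qquad T=\{i:x_i>0,\ y_i'>y_i\}.$$
*Then $\sum_{i\in T}(y_i'-y_i)\ge s/K^4$.*

*Proof.* Let $\mu,\mu'$ be the multipliers in (2). Both attacks spend $P$, so $s=\sum_i(y_i'-y_i)_+$.

Suppose that $\mu'\ge\mu$. If $y_i'>y_i$, then (2) gives $g(x_i',y_i')\ge g(x_i,y_i)$. Since $g$ is strictly decreasing in both arguments, $x_i>x_i'\ge0$. Thus $i\in T$, and the sum in the lemma equals $s$.

Suppose instead that $\mu'<\mu$. If $y_i>0$, then (2) gives $g(x_i',y_i')<g(x_i,y_i)$. By the mean value theorem and (4),
$$b_i(x_i'-x_i)+c_i(y_i'-y_i)>0\quad\text{for some }b_i,c_i\in[1/K,K]. \tag{5}$$
Applying (5) where $y_i'<y_i$ gives $\sum_i(x_i'-x_i)_+\ge s/K^2$. Since $\sum_ix_i'\le B=\sum_ix_i$, we also have $\sum_i(x_i-x_i')_+\ge s/K^2$.

If $x_i>x_i'$, then $x_i>0$, so $y_i>0$ by Lemma 2. Then (5) gives $y_i'-y_i>(x_i-x_i')/K^2$, and in particular $i\in T$. Summing over these assets proves the claim. ∎

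**Theorem 1.** *There are $c,C>0$, depending only on $p,B,P$, such that for all $n\ge3$ and $\alpha\in(0,1]$,*
$$c\,\Lambda_\alpha(n)\le R_n(\alpha)\le C\,\Lambda_\alpha(n).$$

*Proof. Upper bound.* Use the notation of Lemma 3, with $\mathbf x'$ an optimal commitment. Let $S=\{i:y_i'<y_i/2\}$. For $i\notin S$, (4) gives $p_i\le2K^2p_i'$, so these assets contribute at most $2K^2E^*$ to the equilibrium loss.

If $S$ is nonempty, then $s>0$ and $T$ is nonempty. Put
$$u=\sum_{i\in T}p_i',\qquad v=\max_{i\in T}p_i>0.$$
By (4) and Lemma 3,
$$v\le K^2u,\qquad u\ge s/K^5,\qquad \sum_{i\in S}p_i\le2Ks\le2K^6u.$$
Equality holds in (3) on $T$, so $E^*\ge\lambda u/(K\psi(v))$. On $S$, (3) gives $L_ip_i\le K\lambda r(p_i)$. Lemma 1(iii) with $\tau=v$, followed by Lemma 1(ii), yields
$$\sum_{i\in S}L_ip_i\le K\lambda\,\frac{v+2K^6u}{\psi(v/n)}\le3K^7\Lambda_\alpha(n)\frac{\lambda u}{\psi(v)}\le3K^8\Lambda_\alpha(n)E^*.$$
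Thus we may take $C=5K^8$.

*Lower bound.* Let $m=n-1$ and $s=\min\{P/2,\,B/(2K^2)\}$. Set
$$(x_1,y_1)=(B,P-s),\qquad (x_i,y_i)=(0,s/m)\quad(i\ge2).$$
Choose $G_i=1/\partial_yp(x_i,y_i)$ and $L_i=1/(\rho_i\psi(p_i))$. By Lemma 2, this profile is a PNE with $\lambda=\mu=1$.

Let $b=\min\{1,s/K\}$. Then $p_2\ge b/n$, so Lemma 1(i) gives
$$E(\mathbf x,\mathbf y)\ge\frac mK\,r(b/n)\ge\frac b{2K}\Lambda_\alpha(n).$$

Now consider the commitment $\mathbf x'=\mathbf 0$. By (4),
$$g(0,P)-g(B,P-s)\ge B/K-Ks\ge Ks\ge g(0,0)-g(0,s/m).$$
By (2), the attacker's response is therefore $(P,0,\dots,0)$. Hence
$$E^*\le L_1\le K/p_1\le2K^2/P,$$
and we may take $c=bP/(4K^3)$. ∎

In the lower bound, asset 1 serves as a decoy. The use of low-value targets to divert an attacker under commitment also appears in [14].

**Corollary 1.** *Fix $B,P$, and $\alpha<1$. There are games with $n$ assets in which a non-behavioral defender's true equilibrium loss is $n^{1-o(1)}$ times that of a defender with parameter $\alpha$.*

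*Proof.* Take the game constructed above for parameter $1$. Its non-behavioral PNE has loss between $cnE^*$ and $CnE^*$. Every PNE of the same game with parameter $\alpha$ has loss between $E^*$ and $C\Lambda_\alpha(n)E^*$. ∎

**Remark 1.** As $\alpha\to0$, we have $\Lambda_\alpha(n)\to e\log n$. No fixed weighting function of the following kind achieves order $\log n$. Let $w$ be continuous with $w(0)=0$, and continuously differentiable on $(0,1)$ with $uw'(u)$ positive and nondecreasing. Lemma 2 and the lower-bound construction remain valid with $uw'(u)$ in place of $\psi(u)$. They give a gap of at least a constant times $1/(p_2w'(p_2))$, where $p_2=\Theta(1/n)$. Since
$$\tfrac12\,uw'(u)\log(1/u)\le\int_u^{\sqrt u}w'\le w(\sqrt u)\to0\quad\text{as }u\to0,$$
the gap divided by $\log n$ tends to infinity.

### B. Behavioral Attacker

A biased attacker never abandons an asset, and this limits what commitment can achieve.

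**Theorem 2.** *If $\alpha_{\mathcal A}<1$, then for all $n$ and $\alpha_{\mathcal D}$,*
$$R_n(\alpha_{\mathcal D},\alpha_{\mathcal A})\le eK^{12/(1-\alpha_{\mathcal A})}.$$

*Proof.* Define $r$ using $\alpha_{\mathcal A}$, so that $w_{\mathcal A}'=\alpha_{\mathcal A}/r$. Let $\mathbf x,\mathbf x'$ be any two feasible defenses, with responses $\mathbf y,\mathbf y'$. By Lemma 1(v), $w'_{\mathcal A}(0+)=\infty$, so every asset is attacked. The KKT conditions then give, for all $i$,
$$G_i\,\partial_yp(x_i,y_i)=\mu\,r(p_i),\qquad G_i\,\partial_yp(x_i',y_i')=\mu'r(p_i').$$
Some asset $j$ has $y_j'\ge y_j$, and hence $p_j'\ge p_j/K^2$. By Lemma 1(i), $r(p_j')\ge r(p_j)/K^2$, so $\mu'\le K^4\mu$. It follows that $r(p_i)\le K^6r(p_i')$ for every $i$.

If $p_i'<p_i/e$, Lemma 1(v) gives
$$\Big(\frac{p_i}{ep_i'}\Big)^{(1-\alpha_{\mathcal A})/2}\le\frac{r(p_i/e)}{r(p_i')}\le K^6.$$
Thus $p_i\le eK^{12/(1-\alpha_{\mathcal A})}p_i'$ for every $i$. Multiplying by $L_i$ and summing completes the proof. ∎

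## V. Properties of the Exponential Game

In this section, $p$ is given by (1), so $\rho=1$, and the attacker is non-behavioral.

### A. Locations of the Investments

Let $\nu$ be the unique number such that $z_i=(\log G_i-\nu)_+$ satisfies $\sum_iz_i=B+P$. Define
$$Z=\Big\{\mathbf y:0\le y_i\le z_i,\ \sum_iy_i=P\Big\},\qquad f_i(y)=e^{-a-z_i}(e^y-1).$$

**Lemma 4.** *Every PNE satisfies $\mathbf x+\mathbf y=\mathbf z$. Moreover,*
$$E^*=\min_{\mathbf y\in Z}\sum_iL_if_i(y_i),$$
*and each minimizer $\mathbf y$ is the response to the optimal commitment $\mathbf z-\mathbf y$.*

*Proof.* Let $\mathbf x$ be feasible and let $\mathbf y=\mathbf y(\mathbf x)$, with multiplier $\mu$. Put $z_i'=(\log G_i-a-\log\mu)_+$. By (2), $x_i+y_i\ge z_i'$, with equality if $y_i>0$ or $x_i=0$. Summing gives $\sum_iz_i'\le B+P$. Hence $a+\log\mu\ge\nu$, and $z_i'\le z_i$ for all $i$. Therefore $\mathbf y\in Z$ and
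$$p_i=e^{-a-z_i'}(e^{y_i}-1)\ge f_i(y_i).$$
At a PNE, Lemma 2 gives $\mathbf x+\mathbf y=\mathbf z'$ and $\sum_iz_i'=B+P$, so $\mathbf z'=\mathbf z$.

Conversely, let $\mathbf y\in Z$ and $\mathbf x=\mathbf z-\mathbf y$. Then $\mathbf x$ is feasible, (2) holds with $\mu=e^{\nu-a}$, and $p_i=f_i(y_i)$. ∎

**Remark 2.** An interior optimal commitment equalizes $L_ie^{-x_i}$ across assets. This is the allocation stated as the non-behavioral PNE in [1, Proposition 2], whose derivation substitutes the attacker's response into the defender's cost. By (3), an interior non-behavioral PNE instead satisfies
$$L_ie^{-a-x_i}=\lambda+e^{\nu-a}L_i/G_i.$$
In the interior, the two agree only if $L_i/G_i$ is constant, as it is in the main simulation of [1].

### B. Effect of the Budgets

For $\alpha<1$, define
$$\Phi=e^B\max\Big\{1,\ \frac{\psi(e^{-a-B})}{\psi(e^{-a}/n)}\Big\},\qquad \Gamma=\sup_{\substack{0<s\le B,\ d>0\\ s+d\le P}}\frac{e^B\,s\,\psi(p(B,d))}{e^s-e^{-d}}.$$
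Note that $0<\Gamma\le e^B$.

**Theorem 3.** *Let $p$ be given by (1), and let $n\ge3$.*

(i) *For all budgets, $R_n(1)=n$.*

(ii) *If $\alpha<1$, then $e^B\le R_n(\alpha)\le4\Phi$. If also $B,P\ge1$, then $R_n(\alpha)\ge\Phi/7$.*

(iii) *For fixed $\alpha<1$ and fixed $a,B,P$, we have $R_n(\alpha)/\Lambda_\alpha(n)\to\Gamma$ as $n\to\infty$.*

*Proof. Upper bounds.* Take a PNE with true loss $E$, and scale the losses so that $\lambda=1$. Let $\mathbf y'\in Z$ be optimal, with $\mathbf x'=\mathbf z-\mathbf y'$. We may assume $\mathbf y'\ne\mathbf y$, since otherwise $E=E^*$.

For $j\in T=\{j:y_j'>y_j\}$, put $s_j=y_j'-y_j$, and let $s=\sum_{j\in T}s_j$. Since $0<s_j\le x_j\le B$, we have $y_j>0$ and $L_j=1/\psi(p_j)$. If $\alpha=1$, then $E^*\ge L_jp_j'>L_jp_j=1$, while $E\le n$ by (3). This is the upper bound in (i).

Now let $\alpha<1$. Since $r$ is nondecreasing and $p_j\ge p(B,y_j)$,
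$$L_jp_j'=r(p_j)\,\frac{e^{s_j}-e^{-y_j}}{1-e^{-y_j}}\ge\frac{e^{-a-B}(e^{s_j}-e^{-y_j})}{\psi(p(B,y_j))}.$$
Put $h=\max_{j\in T}(1-e^{-y_j})$. We sum over $T$, first using $e^{s_j}\ge1+s_j$ and then using the definition of $\Gamma$. This gives
$$E^*\ge\frac{e^{-a-B}(s+h)}{\psi(e^{-a-B}h)},\qquad E^*\ge\frac{e^{-a}s}{\Gamma}. \tag{6}$$

For $0<\epsilon\le1/2$, let $S=\{i:y_i'<\epsilon y_i\}$. Outside $S$, concavity of $1-e^{-y}$ gives $p_i'\ge\epsilon e^{-B}p_i$. On $S$, we have $L_ip_i\le r(p_i)$ and $\sum_{i\in S}p_i\le e^{-a}s/(1-\epsilon)$. By Lemma 1(iii), for every $\tau\in(0,1]$,
$$E\le\frac{e^B}{\epsilon}E^*+\frac{e^{-a}\big(\tau+s/(1-\epsilon)\big)}{\psi(e^{-a}\tau/n)}. \tag{7}$$
Taking $\tau=h$ and using (6), we obtain
$$\frac E{E^*}\le\frac{e^B}\epsilon+2e^B\Delta(h),\qquad \Delta(h)=\frac{\psi(e^{-a-B}h)}{\psi(e^{-a}h/n)}. \tag{8}$$
If $n\le e^B$, then $\Delta\le1$. If $n>e^B$, then $\Delta$ is nondecreasing by Lemma 1(ii). In both cases $e^B\Delta(h)\le\Phi$, so $\epsilon=1/2$ gives $E/E^*\le4\Phi$.

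For (iii), fix $\epsilon$ and let $n>e^B$. If $h\le\epsilon$, we use (8) with $\Delta(h)\le\Delta(\epsilon)$. If $h>\epsilon$, the first bound in (6) gives $e^{-a}\epsilon\le e^BE^*$. Taking $\tau=\epsilon^2$ in (7) and using the second bound in (6) then gives
$$\frac E{E^*}\le\frac{e^B}\epsilon+\frac{\epsilon e^B+\Gamma/(1-\epsilon)}{\psi(e^{-a}\epsilon^2/n)}.$$
Neither of these two bounds depends on the losses or gains. By Lemma 1(iv),
$$\limsup_{n\to\infty}\frac{R_n(\alpha)}{\Lambda_\alpha(n)}\le\max\Big\{2e^B\psi(e^{-a-B}\epsilon),\ \epsilon e^B+\frac\Gamma{1-\epsilon}\Big\}.$$
The right side tends to $\Gamma$ as $\epsilon\to0$.

*Lower bounds.* In each construction we choose a profile and set $G_i=e^{x_i+y_i}$. Then (2) holds and $\mathbf z=\mathbf x+\mathbf y$.

For (i), let $0<s<\min\{B,P\}$. Assign the investments $(B,P-s)$ to asset 1 and $(0,s/(n-1))$ to every other asset, and set $L_i=1/p_i$. This is a PNE with loss $n$. Since $(P,0,\dots,0)\in Z$,
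$$E^*\le\frac{e^P-1}{e^{P-s}-1},$$
which tends to $1$ as $s\to0$.

For (ii) and (iii), let $(s,d)$ satisfy the constraints defining $\Gamma$, and put $m=n-2$. Assign $(B,d)$ to asset 1, $(0,P-s-d)$ to asset 2, and $(0,s/m)$ to each remaining asset. Set $L_i=1/\psi(p_i)$ for $i\ne2$. For small $L_2>0$, this is a PNE. We compare it with $(d+s,P-s-d,0,\dots,0)\in Z$ and let $L_2\to0$, obtaining
$$R_n(\alpha)\ge e^B\cdot\frac{m(1-e^{-s/m})}{e^s-e^{-d}}\cdot\frac{\psi(p(B,d))}{\psi(p(0,s/m))}. \tag{9}$$

First put $d=\delta s$ and let $s\to0$. By Lemma 1(iv), the right side tends to $e^B/(1+\delta)$. Letting $\delta\to0$ gives $R_n(\alpha)\ge e^B$.

Next, if $B,P\ge1$, take $s=1/3$ and $d=2/3$. Then $p(0,s/m)\le e^{-a}/n$ and $m(1-e^{-s/m})\ge1-e^{-1/3}$. By (9) and Lemma 1(i),
$$R_n(\alpha)\ge\frac{(1-e^{-1/3})(1-e^{-2/3})}{e^{1/3}-e^{-2/3}}\;e^B\Delta(1)\ge\frac{e^B\Delta(1)}7.$$
Together with $R_n(\alpha)\ge e^B$, this gives $R_n(\alpha)\ge\Phi/7$.

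Finally, fix $(s,d)$, divide (9) by $\Lambda_\alpha(n)$, and let $n\to\infty$. By Lemma 1(iv), the limit is the expression in the definition of $\Gamma$. Taking the supremum completes the proof. ∎

We can now say when bias improves the defender's guarantee.

**Corollary 2.** *Let $p$ be given by (1), with $B\ge1$ and $\alpha<1$. Then*
$$R_n(\alpha)>R_n(1)\ \text{ if }n<e^B,\qquad R_n(\alpha)<R_n(1)\ \text{ if }n>16^{1/(1-\alpha)}e^B.$$

*Proof.* The first claim follows from $R_n(\alpha)\ge e^B$. For $n\ge e^B$, Lemma 1(v) gives
$$\frac\Phi n=\frac{r(e^{-a}/n)}{r(e^{-a-B})}\le\Big(\frac{e^B}n\Big)^{(1-\alpha)/2}.$$
The second claim now follows from $R_n(\alpha)\le4\Phi$. ∎

**Remark 3.** The proof of the bound $4\Phi$ uses $B$ only as an upper bound on $x_i$ and $x_i'$. In a given game, we may therefore replace it by $\bar z=\max_iz_i$. Lemma 1(ii) and the definition of $\mathbf z$ then give
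$$E\le4e^{\bar z}\Lambda_\alpha(n)E^*,\qquad \bar z\le\frac{B+P}n+\log\frac{\max_iG_i}{\min_iG_i}.$$
When the gains are comparable, the subpolynomial guarantee thus persists for budgets that grow linearly with $n$.

### C. Dispersed Investments

The constructions above concentrate the defense on a single asset. When investments are dispersed and losses are comparable, probability weighting closes the gap entirely in the limit.

**Theorem 4.** *Let $p$ be given by (1), with $\alpha<1$ and $\bar z\le1$. Put*
$$N=|\{i:z_i>0\}|,\qquad D=\frac{N\bar z}P,\qquad H=\frac{\max_iL_i}{\min_iL_i},\qquad \epsilon=\phi'\big(a+\log(1/\bar z)\big).$$
*Then every PNE satisfies*
$$\frac E{E^*}\le e^{\bar z}\Big[(e^{\bar z}/\epsilon)^\epsilon+\epsilon DH\Big].$$
*In particular, $E/E^*\to1$ if $\bar z\to0$ while $\alpha$ is fixed and $D,H$ stay bounded.*

*Proof.* For $0\le y\le z_i$, we have
$$e^{-a-\bar z}y\le f_i(y)\le e^{-a}y. \tag{10}$$
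Let $\mathbf y'\in Z$ be optimal, and put $\kappa=(e^{\bar z}/\epsilon)^\epsilon\ge1$. By (10), it suffices to show that
$$\sum_iL_iy_i\le(\kappa+\epsilon DH)\sum_iL_iy_i'.$$

Let $\bar p=e^{-a}\bar z$ and $\theta=\lambda/\psi(\bar p)$. If $y_j'>y_j$, then $x_j>0$, so $L_j=\lambda/\psi(p_j)\ge\theta$. If $y_i\ge\epsilon\bar z$, then $p_i\ge\epsilon e^{-\bar z}\bar p$. Since $\phi'\le\epsilon$ on $[\log(1/\bar p),\infty)$, condition (3) then gives $L_i\le\kappa\theta$. Using $\sum_i(y_i-y_i')_+=\sum_j(y_j'-y_j)_+$, we obtain
$$\sum_{i:\,y_i\ge\epsilon\bar z}L_iy_i\le\sum_iL_i\min\{y_i,y_i'\}+\kappa\theta\sum_j(y_j'-y_j)_+\le\kappa\sum_iL_iy_i'.$$
The remaining assets contribute at most
$$N\epsilon\bar z\max_iL_i=\epsilon DHP\min_iL_i\le\epsilon DH\sum_iL_iy_i'.$$
The last assertion follows because $\epsilon\to0$ as $\bar z\to0$. ∎

With equal gains, $\bar z=(B+P)/n$ and $D=1+B/P$. The limit therefore holds whenever $B+P=o(n)$ and both $B/P$ and $H$ are bounded.

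## VI. Numerical Illustration

### A. Effect of Perception on the Worst-Case Loss

The table evaluates Theorem 3 for $a=B=1$ and any $P$. The first row is exact. The other rows give $4\Phi$, rounded up.

| $R_n(\alpha)$ | $n=10^2$ | $n=10^4$ | $n=10^6$ |
|---|---|---|---|
| $\alpha=1$ | $100$ | $10{,}000$ | $1{,}000{,}000$ |
| $\alpha=0.8$ | $\le125$ | $\le1{,}620$ | $\le16{,}200$ |
| $\alpha=0.5$ | $\le48$ | $\le146$ | $\le338$ |
| $\alpha=0.2$ | $\le33$ | $\le63$ | $\le96$ |

These results are consistent with the harm observed in [1]. The main simulation there has $n=4$ and $B=10$, far below the threshold in Corollary 2. It also has $G_i=L_i$, so its non-behavioral PNE is a saddle point and already attains $E^*$.

### B. A System with Two Classes of Assets

Fix $B=P$, and take equal gains and even $n$. Half of the assets have loss $1$, and half have loss $H>1$. Every $z_i$ equals $z=2P/n$. Directing the whole attack to the cheaper half and using (10) shows that $E^*\to e^{-a}P$.

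For a non-behavioral defender, let $\eta\in(0,z)$ solve $e^\eta-1=H(e^{z-\eta}-1)$. By Lemma 2, there is a PNE with attack $\eta$ on each cheap asset and $z-\eta$ on each valuable asset. Since $\eta/z\to H/(H+1)$, its loss satisfies
$$E/E^*\to\frac{2H}{H+1}>1.$$
For every fixed $\alpha<1$, Theorem 4 gives $E/E^*\to1$. With $H=9$, the unbiased defender thus loses 80% more than any biased defender in the limit.

## VII. Conclusion

This paper measured the true equilibrium loss of a behavioral defender against the optimal commitment loss. For fixed budgets, a common success function satisfying Assumption 1, and an unbiased attacker, probability weighting reduces the worst-case ratio from order $n$ to order $(\log n)^{1-\alpha}e^{(\log n)^\alpha}$. Bias can still hurt in an individual game. For the exponential success function, it also worsens the worst-case ratio when $n<e^B$. Two directions remain open: assets with widely different success functions, and interdependent assets on an attack graph.
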